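# When Can a Multi-objective Bandit Follow Its Easiest Objective? Certification Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto regret never exceeds the regret on any one objective, so one hopes that a multi-objective bandit is no harder than its easiest objective, even when that objective is unknown. We determine when this hope is justified. For an arbitrary class of stochastic bandits, an arbitrary subclass of easy instances and any number $d\ge2$ of objectives, the worst-case Pareto regret equals, up to universal constants, the *certified regret* of one objective. This is the regret of a single-objective learner that may quit, must usually continue on easy instances, and must keep its regret small on every instance for as long as it continues. One policy attains this rate for all levels of easiness at once. We compute the rate in two standard models. For $K$ arms and two objectives we obtain the optimal guarantee for every gap profile. It can be $\Theta(\sqrt{KT})$ when one objective has classical regret $O(K\log T)$. For Lipschitz bandits on $[0,1]^p$ in which one unknown objective has near-optimality dimension $z$, the minimax Pareto regret at large horizons is $\widetilde\Theta\big(d^{\frac{p-z}{(p+1)(z+2)}}T^{\frac{z+1}{z+2}}\big)$.

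## 1 Introduction

A multi-objective bandit returns a $d$-dimensional reward at each pull. Pareto regret [8] charges a pull the largest margin by which another arm beats it on all objectives. This charge is at most the arm's gap on any single objective. A learner that knew the easiest objective could therefore ignore the others and inherit that objective's regret. The difficulty is that the easiest objective is unknown.

Guan and Xu [11] showed that this knowledge is sometimes unnecessary. With $K$ arms they obtain Pareto regret $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest lead of a best arm over the runner-up on any objective. Their algorithm commits once confidence intervals certify such a lead. They later proved that, against an adversary, an unknown objective with small loss gives no improvement [12].

Each of these results concerns one notion of easiness. Single-objective theory has many others, including few near-optimal arms, many optimal arms, smoothness and sparsity. It is also unclear whether certification is essential or only a convenient design. We therefore ask:

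> *Which single-objective regret guarantees survive when they hold for only one unknown objective out of $d$, and at what price?*

Our answer is that **multi-objective bandits are, in the worst case, exactly as hard as certified single-objective bandits**. We define a single-objective quantity $\mathrm{Cert}_d$ and prove that the worst-case minimax Pareto regret $V_d$ satisfies
$$\tfrac1{80}\,\mathrm{Cert}_d\le V_d\le4\,\mathrm{Cert}_d .$$
The constants do not depend on the model class, the notion of easiness, the horizon or $d$. The lower bound converts any multi-objective policy into a single-objective policy that certifies its own regret. The upper bound restarts such a policy on randomly chosen objectives.

The equivalence has three consequences.

* **Unknown levels of easiness cost only a constant.** One policy is near-minimax for every member of any nested family of easy classes. The analogous statement for $d=1$ is false [13, 22].
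* **Two objectives can be polynomially harder than the easier one.** For finitely many arms we identify, up to constants, the quantity that replaces $K\log T/g^\dagger$. It covers the case $g^\dagger=0$, which [11] leaves open, and it is not the classical regret.
* **The number of objectives can enter through a fractional power.** For example, one-dimensional Lipschitz bandits with one sharply peaked objective have minimax Pareto regret $\widetilde\Theta(d^{1/4}\sqrt T)$.

Appendix A.1 discusses related work.

## 2 Problem Formulation

An *environment* $M$ on an arm set $\mathcal A$ answers each pull of $a$ with an independent observation of law $M(a)$. The observation contains a reward in $[0,1]$ with mean $f_M(a)$, and it may contain other information. Let $\Delta_M(a)=\sup f_M-f_M(a)$.

Fix a horizon $T$, a class $\mathcal M$ of environments and a subclass $\mathcal E\subseteq\mathcal M$, whose members we call *easy*. Policies may be randomized, and they know $T$ and both classes. For $\mathcal H\subseteq\mathcal M$, let $V_1(\mathcal H)$ be the usual single-objective minimax expected regret over $\mathcal H$. Throughout, $d\ge2$.

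### 2.1 Pareto Regret with an Unknown Easy Objective

**Pareto regret.** In a $d$-objective instance on an arm set $\mathcal X$, each pull of $x$ returns one observation per objective, with mean reward vector $\mu_x$. The observations within a pull may be dependent. The Pareto gap and Pareto regret [8] are
$$\Delta^{\mathrm P}_x=\sup_{y\in\mathcal X}\min_{j\in[d]}\big(\mu^{(j)}_y-\mu^{(j)}_x\big),\qquad R^{\mathrm P}_T=\sum_{t=1}^T\Delta^{\mathrm P}_{A_t}.$$

**Layouts.** Different objectives may have different candidates for their best arm. A *layout* is a set $\mathcal X$ with known maps $\phi_1,\dots,\phi_d:\mathcal A\to\mathcal X$ that list these candidates. An instance has *components* $M_1,\dots,M_d$ if, for each $j$, the $j$th observation at $\phi_j(a)$ has law $M_j(a)$ and $\sup_x\mu_x^{(j)}=\sup f_{M_j}$. Then
$$\Delta^{\mathrm P}_{\phi_j(a)}\le\Delta_{M_j}(a).\tag{1}$$
In the *shared* layout, $\mathcal X=\mathcal A$ and every $\phi_j$ is the identity.

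An instance is *admissible* if all its components lie in $\mathcal M$ and at least one lies in $\mathcal E$. Define
$$V_d(\mathcal E)=\sup_{\text{layouts}}\ \inf_{\text{policies}}\ \sup_{\text{admissible instances}}\mathbb E\,R_T^{\mathrm P}.$$

**Split instances.** The *split* instance with components $M_1,\dots,M_d$ has arm set $[d]\times\mathcal A$ and $\phi_j(a)=(j,a)$. We call $\{j\}\times\mathcal A$ block $j$. Pulling $(j,a)$ draws an observation from $M_j(a)$, with reward $Y$. Objective $j$ receives $Y$ and every other objective receives $Y-2$. Comparing arms within a block shows that (1) is an equality. The map $y\mapsto(y+2)/3$ turns a split instance into an ordinary bandit with rewards in $[0,1]^d$ and divides its regret by three.

### 2.2 Certified Single-objective Regret

A *quitting policy* $\sigma$ plays one environment until a stopping time $\tau\in\{0,\dots,T\}$. Write
$$\bar\tau_\sigma(M)=\mathbb E_M\,\tau,\qquad \ell_\sigma(M)=\mathbb E_M\sum_{t\le\tau}\Delta_M(A_t).$$

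**Definition 1 (Certifier).** For $r>0$, a quitting policy is an *$(r,d)$-certifier* for $\mathcal E$ if it is

* *complete:* $\Pr_E(\tau=T)\ge\frac12$ for every $E\in\mathcal E$, and
* *sound:* $\ell_\sigma(M)\le r\Big(\dfrac{\bar\tau_\sigma(M)}T+\dfrac1d\Big)$ for every $M\in\mathcal M$.

The *certified regret* $\mathrm{Cert}_d(\mathcal E)$ is the infimum of the $r$ for which such a policy exists.

Soundness applies to all environments, easy or not. It allows regret $r/T$ per round played, plus a one-time allowance $r/d$. Directly from the definition,
$$\mathrm{Cert}_2\le\mathrm{Cert}_d\le\tfrac d2\,\mathrm{Cert}_2,\qquad \mathrm{Cert}_d\le V_1(\mathcal M)\le T.\tag{2}$$
For $d=2$, soundness follows from $\ell_\sigma\le r/2$ and implies $\ell_\sigma\le3r/2$.

**Objective.** A learner told the easy objective pays at most $V_1(\mathcal E)$. A learner following an arbitrary objective pays at most $V_1(\mathcal M)$. We locate $V_d(\mathcal E)$ between these two values.

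## 3 Methodology: Restarted Certification

To handle unknown levels of easiness, take a chain $\mathcal E_1\subseteq\dots\subseteq\mathcal E_L=\mathcal M$ of any finite length. The algorithm tries certifiers with doubling budgets on random objectives.

**Algorithm 1: Restarted Certification.** Halt as soon as $T$ rounds have been played. For stages $k=0,1,2,\dots$:

1. Find the largest $i$ with $\mathrm{Cert}_d(\mathcal E_i)<2^k$. If there is none, skip the stage.
2. Let $\sigma$ be a $(2^k,d)$-certifier for $\mathcal E_i$.
3. Repeat $4d$ times: draw $j\in[d]$ uniformly and run a fresh copy of $\sigma$ until it quits. When $\sigma$ requests $a$, pull $\phi_j(a)$ and give it the $j$th observation.

**Remark (Comparison with existing algorithms).** Model selection methods such as regret balancing [1] compare the rewards of learners that share one optimum. Here each objective has its own unknown optimum, so a larger reward does not indicate a smaller regret. Algorithm 1 never compares rewards across objectives. Unlike the algorithm of [11], it needs no unique maximizer and no particular arm structure.

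## 4 Theoretical Analyses

Proofs are in Appendix A.3.

### 4.1 Lower Bound Analysis

**Theorem 1 (Certification is necessary).** *Suppose that $\mathcal M$ is finite, or that the arm and observation sets are finite. If a policy has expected Pareto regret at most $V>0$ on every admissible split instance, then $\mathcal E$ has an $(80V,d)$-certifier.*

Finiteness is used only to exchange a minimum and a maximum, and no cardinality enters the bound. For an infinite model, the theorem applies to each finite subclass.

The theorem concerns the worst layout. For a particular class, the shared layout may be easier, because one pull informs all objectives. Section 5 transfers the lower bound to two standard models with shared arms.

### 4.2 Upper Bound Analysis

**Theorem 2 (Certification is sufficient).** *In every layout, and with no finiteness assumption:*

*(a) An $(r,d)$-certifier for $\mathcal E$ yields a policy with $\mathbb E R_T^{\mathrm P}\le4r$ on every admissible instance.*

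*(b) If all components lie in $\mathcal M$, Algorithm 1 satisfies $\mathbb E R_T^{\mathrm P}\le30\,\mathrm{Cert}_d(\mathcal E_i)+15$ for every $i$ such that some component lies in $\mathcal E_i$.*

Under the finiteness assumption, Theorems 1 and 2 give the equivalence
$$\tfrac1{80}\,\mathrm{Cert}_d(\mathcal E)\le V_d(\mathcal E)\le4\,\mathrm{Cert}_d(\mathcal E).$$
It decides which instance-dependent regret bounds can follow the easiest objective.

**Corollary 3 (Easiest-objective guarantees).** *Let $B:\mathcal M\to[1,T]$ be any function, and let*
$$S=\sup_{b\ge1}\frac{\mathrm{Cert}_d(\{M:B(M)\le b\})}{b}.$$
*In every layout, some policy satisfies $\mathbb E R_T^{\mathrm P}\le(60S+15)\min_jB(M_j)$ on all instances with components in $\mathcal M$. Under the finiteness assumption, no policy achieves a factor below $S/80$ on all split instances.*

**Proof Intuition.** To certify a real environment, we hide it among $d-1$ simulated ones and run the multi-objective policy. The proof of Theorem 1 rests on three observations.

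▸ Including a simulated easy component makes the instance admissible. The regret is then controlled whatever the real environment is.

▸ If the real environment is drawn from the same distribution as some simulated ones, symmetry gives it a proportional share of the pulls and of the regret.

▸ The minimax theorem removes the distributions, and restarting turns a share of the pulls into a run of full length.

In particular, every good multi-objective policy contains a stopping rule with a validity guarantee.

**Corollary 4 (Extracted certificates).** *Under the hypotheses of Theorem 1, some single-objective procedure uses at most $T$ pulls and then abstains or outputs an arm $\hat a$. It outputs an arm with probability at least $1/2$ on $\mathcal E$. On every $M\in\mathcal M$ and for every $\epsilon>0$, it outputs an arm with $\Delta_M(\hat a)>\epsilon$ with probability at most $120V/(\epsilon T)$.*

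## 5 Case Studies with Shared Arms

In this section all objectives share one arm set, and rewards lie in $[0,1]^d$.

**Finitely many arms.** Let $\theta\in[0,1]^K$, with $K\ge2$, have gaps $\Delta_a=\max\theta-\theta_a$. Fix one maximizer $a^\star$. With $\log^+=\max\{\log,0\}$, define
$$\varphi_\epsilon(x)=\frac{1+\log^+(x/\epsilon)}{\max\{x,\epsilon\}},\qquad \Gamma_T(\theta)=\inf_{0<\epsilon\le1}\Big\{\epsilon T+\sum_{a\ne a^\star}\varphi_\epsilon(\Delta_a)\Big\}.$$
Classical regret bounds omit every optimal arm from the sum. Here only one is omitted.

**Theorem 5 (Every gap profile).** *There are universal constants $c,C>0$ such that:*

*(a) For two objectives, one policy satisfies $\mathbb E R_T^{\mathrm P}\le C\min_j\Gamma_T(\mu^{(j)})$ on every $K$-armed instance. For $d$ objectives the same holds with $Cd$ in place of $C$.*

*(b) Let $T\ge K$ and $\theta\in[\frac14,\frac12]^K$. Every policy, even one that knows $\theta$, has $\mathbb E R_T^{\mathrm P}\ge c\,\Gamma_T(\theta)$ on some two-objective instance with $2K$ arms. In that instance, one objective $j$ has means $(2+\theta_a)/3$ on $K$ arms and means at most $1/3$ on the rest, and $\Gamma_T(\mu^{(j)})\le9\Gamma_T(\theta)$.*

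**Remark (Comparison with the bound of Guan and Xu).** If the maximizer is unique, taking $\epsilon=1/T$ gives $\Gamma_T\le1+\sum_{a\ne a^\star}(1+\log T)/\Delta_a$. For fixed $d$, part (a) therefore contains the $O(K\log T/g^\dagger)$ bound of [11].

If $m\ge2$ arms tie for the maximum, then $\Gamma_T\ge2\sqrt{(m-1)T}$. Take $\theta=(\frac12,\dots,\frac12)$ in part (b). All nonzero gaps of objective $j$ are at least $1/2$, so UCB has regret $O(K\log T)$ on it. Yet the Pareto regret is $\Omega(\sqrt{KT})$. Hence no policy matches the smallest classical regret uniformly over instances. This is consistent with the theorem of [11], which assigns a tied objective lead zero.

Since the policy in part (b) may know $\theta$, no structural knowledge about the easy objective alone can improve on $\Gamma_T$.

**Lipschitz bandits.** Let the arm set be $[0,1]^p$ with the maximum norm, and let every objective have a 1-Lipschitz mean. Call an objective *$z$-easy* if
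$$\operatorname{vol}\{x:\Delta(x)\le\epsilon\}\le\kappa\,\epsilon^{p-z}\quad\text{for all }\epsilon>0 .$$
This is the volume form of near-optimality dimension $z$. On such an objective alone, the zooming algorithm has regret $\widetilde O(T^{(z+1)/(z+2)})$ without knowing $z$ [16].

**Theorem 6 (Dependence on the number of objectives).** *Fix $0\le z<p$ and $\kappa\ge224^p$, and let*
$$\Psi=d^{\frac{p-z}{(p+1)(z+2)}}\;T^{\frac{z+1}{z+2}}.$$
*There is $C=C(p,z,\kappa)$ such that, for all $d\ge2$ and $T\ge(Cd)^C$, the minimax Pareto regret over instances with at least one $z$-easy objective lies between $\Psi/C$ and $C\Psi\log T$.*

The exponent balances two costs. Consider an objective that looks easy down to resolution $\eta$. Rejecting it costs $\eta^{-z-1}$, and this may be paid $d$ times. Staying with it costs $\eta^{\frac{p-z}{p+2}}T^{\frac{p+1}{p+2}}$, which is paid once.

The lower bounds in this section hold at a given horizon, and the hard instances depend on $T$.

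## A Technical Appendices

Appendix A.1 reviews related work, A.2 collects tools, and A.3 contains the proofs.

### A.1 Related Work

**Multi-objective bandits.** Pareto regret is due to Drugan and Nowé [8]. Xu and Klabjan [21] bounded an adversarial version by the regret on any fixed objective. The closest work is [11], which introduced commitment at the first certificate. Its lower bound duplicates one objective, so it does not measure the cost of finding the easy one. The adversarial lower bound of [12] uses two groups of arms, each favored by one objective, as our split instances do. Other work treats similarity information [19], Bayesian regret [9] and balanced play on the front [20].

**Certificates.** The distinction between performing well and verifying it is known from honest confidence intervals [6], good-arm identification [14] and policy certificates [7]. In noiseless Lipschitz optimization, Bachoc et al. [4] characterize the cost of certification and observe that constant functions are easy to optimize but hard to certify. The effect of ties in Theorem 5 is the same phenomenon. Those works impose certification as a requirement. Theorem 1 derives it from a regret guarantee.

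**Techniques.** Weighing cost against time until stopping follows the Gittins index [10] and restart strategies [18]. Hiding one real instance among simulated ones is the standard device of direct-sum theorems [5]. Our concrete certifiers add quitting rules to MOSS [2], phased elimination [3] and adaptive discretization [16].

### A.2 Additional Theoretical Results

We use two published facts. Here $\mathrm{kl}$ is the Bernoulli divergence and $N_a$ counts the pulls of $a$ up to time $\tau$.

**Change of measure** [15, Lemma 1]. For Bernoulli bandits $\theta,\theta'\in(0,1)^K$, any quitting policy and any event $G$ determined by time $\tau$,
$$\sum_a\mathbb E_\theta[N_a]\,\mathrm{kl}(\theta_a,\theta'_a)\ge\mathrm{kl}\big(\Pr\nolimits_\theta(G),\Pr\nolimits_{\theta'}(G)\big).\tag{3}$$
We combine it with three elementary bounds: $\mathrm{kl}(x,y)\ge2(x-y)^2$; $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$; and $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$.

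**Maximal inequality** [17, Lemma 9.3]. Let $\hat\theta(n)$ be the mean of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\theta$. For $\epsilon\in(0,1)$, put $w(n)=\sqrt{\frac4n\log^+\frac1{n\epsilon^2}}$. Then for $u>0$,
$$\Pr\big(\exists n\ge1:\hat\theta(n)+w(n)\le\theta-u\big)\le15\epsilon^2/u^2.\tag{4}$$

The first lemma is used in both directions of the equivalence.

**Lemma 7 (Restarts).** *Consider i.i.d. episodes of at most $T$ rounds, with a cost in $[0,1]$ per round. Suppose that $\mathbb E[\text{cost}]\le\lambda\,\mathbb E[\text{length}]+\beta$ for one episode, where $\lambda,\beta\ge0$. Run episodes consecutively until $T$ rounds have been played or $N\le\infty$ episodes have ended. Let $J$ count the episodes started and $\tau'$ the rounds played. If $\mathbb EJ<\infty$, the expected total cost is at most $2\lambda\,\mathbb E\tau'+\beta\,\mathbb EJ$.*

The second compares the cost of rejecting an environment with the cost of staying with it.

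**Lemma 8 (Reject or stay).** *Let $\mathcal H\subseteq\mathcal M$ and $\Lambda>0$. Suppose that every complete quitting policy satisfies $\Pr_H(\tau=T)\ge\frac14$ or $\ell(H)\ge\Lambda$ on each $H\in\mathcal H$. Then $\mathrm{Cert}_d(\mathcal E)\ge\min\{d\Lambda/2,\ V_1(\mathcal H)/6\}$.*

### A.3 Proofs

#### A.3.1 Proof of Lemma 7

Let the last episode run to its end, which can only increase the cost. The total length $\Sigma$ is then either equal to $\tau'$, or less than $2T$ with $\tau'=T$. So $\Sigma\le2\tau'$. Since $J$ is a stopping time for the sequence of episodes, Wald's identity gives
$$\mathbb E[\text{total cost}]\le\mathbb EJ\,\big(\lambda\,\mathbb E[\text{length}]+\beta\big)=\lambda\,\mathbb E\Sigma+\beta\,\mathbb EJ.\qquad\blacksquare$$

#### A.3.2 Proof of Lemma 8

Take an $(r,d)$-certifier with $r\le d\Lambda/2$, and let $H\in\mathcal H$. If $\ell(H)\ge\Lambda$, soundness gives $\bar\tau(H)/T\ge\Lambda/r-1/d\ge1/d$. Otherwise $\bar\tau(H)/T\ge1/4\ge1/(2d)$. In both cases $\bar\tau(H)>0$, and soundness gives $\ell(H)\le3r\bar\tau(H)/T$.

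Restart the certifier until $T$ rounds have been played. By Lemma 7 with $\beta=0$, this policy has regret at most $6r$ on all of $\mathcal H$. ∎

#### A.3.3 Proof of Theorem 1

We may assume $\mathcal E\neq\emptyset$. Let $\Pi$ be the given policy. Put $\lambda=8V/T$ and
$$u_\sigma(M)=\lambda\bar\tau_\sigma(M)-\ell_\sigma(M).$$
Extend $\bar\tau_\sigma$, $\ell_\sigma$ and $u_\sigma$ to distributions over environments by averaging.

**Step 1: A quitting policy for given distributions.** Let $\nu$ and $\nu'$ be finitely supported distributions on $\mathcal E$ and $\mathcal M$ respectively. We construct $\sigma$ with
$$u_\sigma(\nu)+(d-1)\,u_\sigma(\nu')\ge V/3.\tag{5}$$

For $1\le k\le d$, define *experiment $k$* as follows. Mark a uniformly random set of $k$ blocks. Draw the marked components from $\nu$ and the others from $\nu'$, independently, and run $\Pi$ on the split instance.

Let $n_k$ and $e_k$ be the expected number of pulls and the expected regret in a uniformly chosen marked block. Define $n'_k$ and $e'_k$ likewise for an unmarked block, with $n'_d=e'_d=0$. Every realized instance is admissible, so
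$$kn_k+(d-k)n'_k=T,\qquad ke_k+(d-k)e'_k\le V.\tag{6}$$

For $1\le k<d$, define a quitting policy $\sigma_k$. It places the real environment in a uniformly random block. It fills a uniformly random set of $k$ other blocks with independent draws from $\nu$, and the remaining blocks with independent draws from $\nu'$. It runs $\Pi$, forwards pulls in the real block to the real environment, and simulates all other pulls internally. It quits when $\Pi$ has finished.

If the real environment is drawn from $\nu'$, this is experiment $k$, and the real block is a uniformly chosen unmarked block. If it is drawn from $\nu$, this is experiment $k+1$, and the real block is a uniformly chosen marked block. Hence
$$(\bar\tau_{\sigma_k},\ell_{\sigma_k})(\nu)=(n_{k+1},e_{k+1}),\qquad(\bar\tau_{\sigma_k},\ell_{\sigma_k})(\nu')=(n'_k,e'_k).$$

For $d=2$, take $\sigma=\sigma_1$. By (6), $n_2+n_1'\ge T/2$ and $e_2+e_1'\le3V/2$, which gives (5).

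For $d\ge3$, let $\sigma$ choose between $\sigma_1$ and $\sigma_2$ by a fair coin. By (6) and $d-1\le2(d-2)$,
$$\bar\tau_\sigma(\nu)+(d-1)\bar\tau_\sigma(\nu')\ge\tfrac12\big[n_2+(d-1)n_2'\big]\ge\tfrac T4,$$
$$\ell_\sigma(\nu)+(d-1)\ell_\sigma(\nu')=\tfrac12\Big[(d-1)e_1'+\big(e_2+(d-1)e_2'\big)+e_3\Big]\le\tfrac12\Big[V+2V+\tfrac V3\Big]=\tfrac{5V}3 .$$
Since $\lambda T/4=2V$, (5) follows.

**Step 2: Removing the distributions.** We claim that one quitting policy $\sigma$ satisfies
$$u_\sigma(E)+(d-1)\,u_\sigma(M)\ge V/4\qquad\text{for all }(E,M)\in\mathcal E\times\mathcal M.\tag{7}$$

First consider finitely many pairs. The vectors of left-hand sides form a convex set as $\sigma$ varies, because policies can be mixed. Suppose this set misses the open orthant in which all coordinates exceed $V/4$. A separating hyperplane then gives a distribution on the pairs under which the average left-hand side is at most $V/4$ for every $\sigma$. The two marginals of this distribution contradict (5).

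This proves the claim when $\mathcal M$ is finite. If instead the arm and observation sets are finite, there are finitely many deterministic quitting policies, and their mixtures form a compact simplex. Each constraint in (7) is closed, and any finitely many can be satisfied together. So all can be.

**Step 3: Amplification.** Let $\alpha=\inf_{\mathcal E}u_\sigma$ and $\beta=\max\{0,-\inf_{\mathcal M}u_\sigma\}$. Taking $M=E$ in (7) gives $\alpha>0$. It then follows from (7) that
$$(d-1)\beta\le\alpha\le\lambda T.$$
Put $N=\lceil4\lambda T/\alpha\rceil\le5\lambda T/\alpha$. Run fresh copies of $\sigma$ on the real environment until $T$ rounds have been played, and quit if $N$ copies end before that.

On $E\in\mathcal E$ we have $\bar\tau_\sigma(E)\ge\alpha/\lambda$. The total length of $N$ copies therefore has mean $m\ge4T$. Its variance is at most $Tm$, since each length lies in $[0,T]$. By Chebyshev's inequality, the total is below $T$ with probability at most $Tm/(m-T)^2\le4/9$. So the new policy is complete.

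On every $M\in\mathcal M$ we have $\ell_\sigma(M)\le\lambda\bar\tau_\sigma(M)+\beta$. By Lemma 7, the new policy has regret at most
$$2\lambda\,\mathbb E\tau'+N\beta\le2\lambda\,\mathbb E\tau'+\frac{5\lambda T}{d-1}\le10\lambda T\Big(\frac{\mathbb E\tau'}T+\frac1d\Big).$$
So it is sound with $r=10\lambda T=80V$. ∎

#### A.3.4 Proof of Theorem 2

Let an episode consist of drawing $j$ uniformly and running an $(r,d)$-certifier on objective $j$. Charge each pull $\phi_j(a)$ the cost $\Delta_{M_j}(a)$, which bounds its Pareto gap by (1). Averaging soundness over $j$ shows that Lemma 7 applies with $\lambda=r/T$ and $\beta=r/d$. If some component is easy, an episode has full length $T$ with probability at least $1/(2d)$.

**(a)** Repeat episodes until $T$ rounds have been played. Then $\mathbb EJ\le2d$, and the regret is at most $2r+2r$.

**(b)** Given that stage $k$ is reached, Lemma 7 bounds its expected regret by $2\cdot2^k+4d\cdot2^k/d=6\cdot2^k$. Having fewer than $T$ rounds left only reduces the cost.

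Let $k^\star$ be the least $k\ge0$ with $2^k>\mathrm{Cert}_d(\mathcal E_i)$. Every stage $k\ge k^\star$ uses a class containing $\mathcal E_i$. It therefore leads to a further stage with probability at most $(1-\frac1{2d})^{4d}\le e^{-2}$. Thus
$$\mathbb ER_T^{\mathrm P}\le6\cdot2^{k^\star}\Big(2+\sum_{n\ge1}(2e^{-2})^n\Big)\le15\cdot2^{k^\star}\le30\,\mathrm{Cert}_d(\mathcal E_i)+15.\qquad\blacksquare$$

#### A.3.5 Proofs of Corollaries 3 and 4

For the upper bound in Corollary 3, apply Theorem 2(b) to the chain $\{B\le2^i\}$, $0\le i\le\lceil\log_2T\rceil$. For the lower bound, a policy with factor $F$ has regret at most $Fb$ whenever a component lies in $\{B\le b\}$. Theorem 1 then gives $S\le80F$.

For Corollary 4, run the $(80V,d)$-certifier. Abstain if $\tau<T$, and otherwise output the arm played in a uniformly random round. Then $\mathbb E[\Delta_M(\hat a)\mathbf 1\{\tau=T\}]\le\ell(M)/T\le120V/T$. Apply Markov's inequality. ∎

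#### A.3.6 Proof of Theorem 5

The function $\varphi_\epsilon(x)$ is nonincreasing in $x$ and in $\epsilon$, and it is at least $1$ when $x,\epsilon\le1$. Write $\Phi_\epsilon=\sum_{a\ne a^\star}\varphi_\epsilon(\Delta_a)$. Note that $K-1\le\Gamma_T\le T+K-1$.

**Part (b).** Let $\mathcal M$ consist of all Bernoulli bandits, and let $\mathcal E=\{\theta\}$. Take an $(r,2)$-certifier, so that $\ell\le3r/2$ everywhere. We show that $\Gamma_T(\theta)=O(r)$.

Put $\epsilon=150r/T$. If $\epsilon>1/4$, then $\Gamma_T\le2T\le1200r$. Otherwise let
$$x_a=\max\{\Delta_a,\epsilon\}\le\tfrac14,\qquad G_a=\{\tau=T,\ N_a\le T/2\}.$$
For distinct arms $a,b$ we have $G_a\cup G_b=\{\tau=T\}$. So $\Pr_\theta(G_a)\ge1/4$ for all arms but at most one.

For such an arm $a$, form $\theta'$ by raising its mean to $\max\theta+x_a\le3/4$. The mean changes by at most $2x_a$, and every other arm now has gap at least $x_a$. Hence $\Pr_{\theta'}(G_a)\le3r/(x_aT)=\epsilon/(50x_a)$. By (3),
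$$22x_a^2\,\mathbb E_\theta N_a\ge\tfrac14\log\frac{50x_a}\epsilon-\log2\ge\tfrac14\Big(1+\log\frac{x_a}\epsilon\Big).$$
That is, $\varphi_\epsilon(\Delta_a)\le88x_a\mathbb E_\theta N_a$. Since $a^\star$ has the largest value of $\varphi_\epsilon(\Delta_a)$, the sum over any $K-1$ arms is at least $\Phi_\epsilon$. Therefore
$$\Phi_\epsilon\le88\sum_ax_a\mathbb E_\theta N_a\le88\big(\tfrac32r+\epsilon T\big),$$
and $\Gamma_T(\theta)\le\epsilon T+\Phi_\epsilon=O(r)$.

Theorem 1 and the rescaling of Section 2.1 give the required instance. Its objective $j$ has the gaps $\Delta_a/3$, together with $K\le2(K-1)$ larger gaps. Since $\varphi_{\epsilon/3}(x/3)=3\varphi_\epsilon(x)$, we get $\Gamma_T(\mu^{(j)})\le9\Gamma_T(\theta)$.

**Part (a).** Now let $\mathcal M$ consist of all $K$-armed bandits with rewards in $[0,1]$. By Corollary 3 with $B=\min\{\Gamma_T,T\}$ and by (2), it suffices to prove $\mathrm{Cert}_2(\{\Gamma_T<\gamma\})=O(\gamma)$ for $1\le\gamma<T$. We construct a complete policy with regret $O(\gamma)$ on every environment.

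Put $\epsilon=\gamma/T$. By monotonicity, an easy instance has $\Phi_\epsilon\le\gamma$, and hence $K\le2\gamma$.

**Case 1: $\gamma^2\ge T$.** After $n\ge1$ pulls, give arm $a$ the index $U_a(n)=\min\{1,\hat\theta_a(n)+w(n)\}$, with $w$ as in (4). Let $U_a(0)=1$. In round $t$, pull an arm with the largest index. Call that index $I_t$ and the reward $Y_t$. Quit as soon as
$$Z_t=\sum_{s\le t}(I_s-Y_s)>1600\gamma .$$

*Regret.* Let $\xi=\big(\max\theta-\inf_nU_{a^\star}(n)\big)_+$. Integrating (4) gives $\mathbb E\xi\le8\epsilon$. In every round, $\Delta_{A_t}\le I_t-\theta_{A_t}+\xi$. By optional stopping, on every environment,
$$\ell\le\mathbb EZ_\tau+8\epsilon T\le1608\gamma+1 .$$

*Completeness.* Run the index rule on an easy instance without quitting. Put
$$D_a(n)=U_a(n)-\theta_a,\qquad y_a=\max\{\Delta_a/2,\epsilon\},\qquad W_a=\sum_{n\ge1}D_a(n)\mathbf 1\{D_a(n)\ge y_a\}.$$
Suppose $\xi\le16\epsilon$. A pull of $a$ at count $n$ has $D_a(n)\ge\Delta_a-16\epsilon$, so either $D_a(n)\le16\epsilon$ or $D_a(n)\ge y_a$. Hence
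$$\max_{t\le T}Z_t\le16\gamma+K+\sum_aW_a+\max_{t\le T}\sum_{s\le t}(\theta_{A_s}-Y_s).\tag{8}$$

To bound $W_a$, fix $u\ge\epsilon$. If $D_a(n)\ge u$, then $w(n)\ge u/2$ or $\hat\theta_a(n)-\theta_a\ge u/2$. The first alternative forces $nu^2\le\max\{1,32\log(u/\epsilon)\}$. By Hoeffding's inequality, the second holds for at most $2/u^2$ values of $n$ in expectation. So the expected number of $n$ with $D_a(n)\ge u$ is at most $Q(u)=32(1+\log(u/\epsilon))/u^2$. It follows that
$$\mathbb EW_a\le y_aQ(y_a)+\int_{y_a}^\infty Q(u)\,du\le96\,\varphi_\epsilon(y_a)\le192\,\varphi_\epsilon(\Delta_a).$$
In this case $\varphi_\epsilon(0)=T/\gamma\le\gamma$, so $\mathbb E\sum_aW_a\le384\gamma$.

The three events $\sum_aW_a>1536\gamma$, $\xi>16\epsilon$, and "the last term of (8) exceeds $2\sqrt T$" have probabilities at most $\frac14$, $\frac1{16}$ and $\frac1{16}$. These bounds follow from Markov's inequality, (4) and Kolmogorov's inequality respectively. Outside these events, the right side of (8) is at most $1556\gamma$, and the policy does not quit.

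**Case 2: $\gamma^2<T$.** Here $\gamma<1/\epsilon$, so an easy instance has $\Delta_a>\epsilon$ for all $a\ne a^\star$. For $k\ge0$, let
$$h_k=2^{-k},\qquad\rho_k=h_k/\epsilon,\qquad L_k=1+\log^+\rho_k .$$
Start with $S_0=[K]$. Phase $k$ proceeds as follows.

1. If $|S_k|=1$, play that arm for all remaining rounds.
2. Otherwise put $b_k=|S_k|L_k/h_k$, and quit if $b_0+\dots+b_k>8\gamma$.
3. Take $\lceil192L_k/h_k^2\rceil$ fresh samples of each arm in $S_k$. Let $S_{k+1}$ contain the arms whose sample mean is within $h_k/4$ of the largest.

Call a phase *accurate* if all its sample means have error at most $h_k/8$. If all phases before $k$ are accurate, then $a^\star\in S_k$ and all gaps in $S_k$ are at most $h_k$.

A phase that reaches step 3 has $|S_k|\le8\gamma h_k\le8\rho_k$. By Hoeffding's inequality, it is inaccurate with conditional probability at most
$$16\rho_ke^{-6L_k}\le q_k:=\tfrac1{10}\min\{\rho_k,\rho_k^{-2}\}.$$
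Both $\sum_kq_k$ and $\sum_kq_k\rho_k$ are at most $1/3$.

*Regret.* Sampling up to and including the first inaccurate phase costs at most $193\sum_kb_k\le193\cdot8\gamma$. Commitment costs nothing if all phases were accurate. If $k$ is the first inaccurate phase, all later pulls lie in $S_k$ and cost at most $h_kT=\rho_k\gamma$ in total. So $\ell=O(\gamma)$ on every environment.

*Completeness.* With probability at least $2/3$, all phases are accurate. When $|S_k|\ge2$ we have $|S_k|\le2|S_k\setminus\{a^\star\}|$. On an easy instance with accurate phases, therefore,
$$\sum_kb_k\le2\sum_{a\ne a^\star}\ \sum_{k:h_k\ge\Delta_a}\varphi_\epsilon(h_k)\le2\sum_{a\ne a^\star}\sum_{i\ge0}\varphi_\epsilon(2^i\Delta_a)\le8\Phi_\epsilon\le8\gamma ,$$
and the policy does not quit. ∎

#### A.3.7 Proof of Theorem 6

Constants here depend only on $p,z,\kappa$. Put
$$\eta=d^{\frac{p+2}{(p+1)(z+2)}}T^{-\frac1{z+2}},\qquad\delta=\frac\Psi{4T},\qquad s=\eta^{1-z/p}.$$
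Direct calculation gives
$$d\,\eta^{-z-1}=\Psi,\qquad\eta^{p-z}=T(4\delta)^{p+2},\qquad\delta\le\eta/4.\tag{9}$$
For $C$ large enough, $T\ge(Cd)^C$ ensures $\eta\le s\le1/(28d)$.

**Upper bound.** We build a certifier and apply Theorem 2(a). Phase $k$ holds a set of dyadic cubes of side $h_k=2^{-k}$ and total volume $v_k$, starting from $[0,1]^p$. It pulls each center $\lceil2\log T/h_k^2\rceil$ times. It keeps the cubes whose sample mean is within $3h_k$ of the largest, and splits each into $2^p$ cubes.

Let $k_1$ be the least $k$ with $h_k\le\eta$. Quit at the start of a phase $k\le k_1$ if $v_k>\kappa(12h_k)^{p-z}$. Never quit later.

With probability at least $1-2T^{-3}$, every sample mean in every phase $k$ has error at most $h_k$. On this event, a cube containing a maximizer is always kept, and every point of a cube kept in phase $k$ has gap at most $6h_k$. So every point held in phase $k$ has gap at most $12h_k$. In particular, the policy is complete.

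On the same event, for any Lipschitz mean, phase $k$ costs $O(v_kh_k^{-p-1}\log T)$. We sum these costs using (9).

* Phases $k\le k_1$ cost $O(\eta^{-z-1}\log T)=O(\Psi\log T/d)$.
* Later phases occur only if $\tau=T$, and they have $v_k=O(\eta^{p-z})$. Those with $h_k\ge\delta$ cost $O(\eta^{p-z}\delta^{-p-1}\log T)=O(\Psi\log T)$. The rest cost at most $12\delta T=3\Psi$.

The failure event adds at most $2T^{-2}\le\Psi/d$. Since $\Pr(\tau=T)\le\bar\tau/T$, the policy is sound with $r=O(\Psi\log T)$.

**Lower bound, step 1: A finite class.** Take $m=\lceil s/\eta\rceil^p$ *decoy* arms and $n=\lceil s/\delta\rceil^p$ *plateau* arms. By (9), $m\ge\eta^{-z}$ and $n\ge\max\{4,64T\delta^2\}$. Arm $a$ is Bernoulli with mean $\frac12+\theta_a$.

* In $H_i$, decoys have $\theta_a=-\eta$, plateau arm $i$ has $\theta_a=\delta$, and the other plateau arms have $\theta_a=0$.
* $E_{i,k}$ agrees with $H_i$, except that decoy $k$ is raised to $\theta_a=\eta$.

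Let $\mathcal E_0=\{E_{i,k}\}$, $\mathcal H=\{H_i\}$ and $\mathcal M_0=\mathcal E_0\cup\mathcal H$.

Suppose a complete policy has $\Pr_{H_i}(\tau=T)<1/4$. Applying (3) to $H_i$ and $E_{i,k}$ gives $22\eta^2\,\mathbb E_{H_i}N_k\ge1/8$ for every decoy $k$. Hence $\ell(H_i)\ge\Lambda:=m/(176\eta)$.

Next we show $V_1(\mathcal H)\ge\delta T/8$. Fix a policy, and let $H_0$ be the environment with no raised arm. Some plateau arm $i$ has $\mathbb E_{H_0}N_i\le T/n$, so $\Pr_{H_0}(N_i>T/2)\le1/2$. By (3),
$$\Pr\nolimits_{H_i}(N_i>T/2)\le\tfrac12+\sqrt{3T\delta^2/n}\le\tfrac34 .$$
The regret on $H_i$ is thus at least $\delta T/8$.

Lemma 8 and (9) give $\mathrm{Cert}_d(\mathcal E_0)\ge\Psi/352$ within $\mathcal M_0$. By Theorem 1, every policy has regret $\Omega(\Psi)$ on some admissible split instance.

**Step 2: Embedding in the cube.** Let $t_j=(j-\frac12)/d$ and $c_j=(t_j,\frac12,\dots,\frac12)$. Within distance $7s\le\frac1{4d}$ of $c_j$, place two cubes at distance at least $\eta$ from each other:

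* $D_j$, of side at most $8s$, tiled by $m$ cells of radius $2\eta$;
* $P_j$, of side at most $4s$, tiled by $n$ cells of radius $\delta$.

Identify these cells with the decoy and plateau arms of block $j$. Define
$$G_0(x)=\max\Big\{-\operatorname{dist}\big(x,\textstyle\bigcup_jP_j\big),\ -\eta-\operatorname{dist}\big(x,\bigcup_jD_j\big)\Big\}.$$
This equals $0$ on each $P_j$ and $-\eta$ on each $D_j$. On a cell, let $\psi(x)=1-\|x-\text{center}\|/\text{radius}$.

Given a split instance with parameters $\theta_{j,a}$, put $G=(1-\psi)G_0+\psi\,\theta_{j,a}$ on cell $(j,a)$, and $G=G_0$ outside the cells. Then $G$ is 1-Lipschitz and $-1\le G\le\eta$.

Let $\chi:[0,1]\to[0,1]$ equal $t_j$ on $[t_j-\frac1{4d},t_j+\frac1{4d}]$, be linear between these intervals, and be constant at the two ends. It is 2-Lipschitz. Define the 1-Lipschitz objectives
$$\mu_x^{(i)}=\tfrac12+\tfrac14\Big(G(x)-\tfrac14\,|t_i-\chi(x_1)|\Big),\qquad i\in[d].$$
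On cell $(j,a)$, the reward vector is this expression with $\theta_{j,a}$ replaced by $Y-\frac12$, where $Y$ is the Bernoulli reward of arm $(j,a)$. Outside the cells, the reward vector is deterministic and does not depend on the split instance. All rewards lie in $[0,1]$.

**Step 3: Easy components give $z$-easy objectives.** Suppose $M_j\in\mathcal E_0$, and put $F=G-\frac14|t_j-\chi(x_1)|$. Its maximum is $\eta$, attained at the center $y$ of the raised decoy cell of block $j$. Consider a point $x$ with $F(x)\ge\eta-u$, where $0<u\le1$.

If $u\le\eta/2$, then $F(x)>\delta$, so $x$ lies in a raised decoy cell. In other blocks, $F\le\eta-\frac1{4d}\le0$. Hence $\|x-y\|\le u$.

If $u>\eta/2$, then $G(x)\ge-u$, so $x$ is within $u$ of some $D_l\cup P_l$, and $|\chi(x_1)-t_l|\le2u$. Also $|\chi(x_1)-t_j|\le4u$, because $G\le\eta$. Thus $|t_l-t_j|\le6u$ and $\|x-c_j\|\le7(u+s)$. In this case $s^p=\eta^{p-z}\le(2u)^{p-z}$.

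In both cases, the set of such $x$ has volume at most $56^pu^{p-z}$. This bound is trivial for $u>1$. Taking $u=4\epsilon$ shows that objective $j$ is $z$-easy with $\kappa=224^p$.

**Step 4: Comparing regrets.** Given $x$, let $t_j$ be nearest to $x_1$. Let $(j,a)$ be the cell containing $x$, or a fixed plateau arm of block $j$ if no cell contains $x$. One pull of $(j,a)$ simulates one pull of $x$.

Put $v=(|x_1-t_j|-\frac1{4d})_+$. Then $|\chi(x_1)-t_j|\le2v$. Moreover, $G(x)\le\theta_{j,a}-v$. Inside a cell, this holds because $v=0$ and $G_0\le\theta_{j,a}$. Outside the cells, it holds because $G(x)\le-v$ and $\theta_{j,a}\ge0$.

Let $y$ be the center of the cell of the best arm in block $j$. For every objective $i$,
$$4\big(\mu_y^{(i)}-\mu_x^{(i)}\big)\ge\Delta_{M_j}(a)+v-\tfrac v2\ge\Delta_{M_j}(a).$$
So $\Delta_{M_j}(a)\le4\Delta_x^{\mathrm P}$. A policy for the Lipschitz problem with worst-case Pareto regret $V$ therefore yields a policy with regret at most $4V$ on all admissible split instances. By step 1, $V=\Omega(\Psi)$. ∎
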